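# Sharp lower bounds for continuous regularizations of singular polynomial eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The methods of Hochstenbach, Mehl, and Plestenjak use random matrices to turn a singular matrix polynomial into a regular one that retains its eigenvalues. For degree $d$ and normal rank $r$, the smallest of these regular problems has $dr$ eigenvalues. We determine the cost of giving up the randomness, for complex $m\times n$ polynomials of degree at most $d$ and normal rank $r<\max(m,n)$. A regular problem that depends continuously on the input and retains the eigenvalues of every input must have at least $2dr$ eigenvalues, and $2dr$ suffice. The proof rests on a theorem of Borsuk–Ulam type for the greatest common divisor of two polynomials. If a method may branch between continuous formulas, then exactly $r\min(d,m+n-2r)+1$ branches are needed to return to $dr$ eigenvalues. For pencils and square quadratic problems, $t$ branches and $dr+e$ eigenvalues are possible if and only if $t(e+1)>dr$.

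## 1. Introduction

This paper concerns methods that reduce the *singular polynomial eigenvalue problem* (singular PEP) for
$$
P(\lambda)=A_0+\lambda A_1+\cdots+\lambda^dA_d,\qquad A_i\in\mathbb C^{m\times n}, \tag{1}
$$
to a regular one. The *normal rank* of $P$ is the largest rank of $P(\mu)$ for $\mu\in\mathbb C$, and the finite *eigenvalues* are the points where the rank is smaller. Throughout, we fix $d\ge1$, $m$, $n$, and $r$ with
$$
1\le r\le\min(m,n),\qquad r<\max(m,n).
$$
We write $\mathcal S$ for the set of polynomials (1) of normal rank $r$, with the topology of the coefficients. We allow $A_d=0$. Every member of $\mathcal S$ is singular and has $\kappa:=m+n-2r$ minimal indices.

The classical approach is to linearize $P$ and apply the staircase algorithm [17], which makes a sequence of rank decisions. Hochstenbach, Mehl, and Plestenjak [11], extending their work on pencils [9, 10], replace these decisions by a random perturbation, projection, or augmentation. For square $P$ with semisimple eigenvalues, the result is generically regular. Its spectrum consists of the true eigenvalues of $P$ and a disjoint set of fake ones. The smallest problem comes from the projection $W^*P(\lambda)Z$, where $W$ and $Z$ have $r$ columns, and it has $dr$ eigenvalues. Conditioning is analyzed in [13], a method based on small full rank perturbations is given in [14], and [6, Sec. 14.4] is a recent survey.

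Since $P$ itself can have $dr$ eigenvalues, the size of the projected problem is optimal. What might be improved is the word "generically". Can one choose $W$ and $Z$ as functions of $P$, or use an entirely different formula, so that the method never fails? For a different problem, the regularization of the spectrum of a single matrix, Colbrook [3] recently removed the randomness by an algorithm that uses comparisons. We know of no earlier lower bound for the regularization of singular pencils or polynomials. We prove the following for complex inputs.

1. If the output depends continuously on $P\in\mathcal S$ and always contains the eigenvalues of $P$, then it has at least $2dr$ eigenvalues. This is attained for all $m,n,d,r$. With fewer, the total chordal error exceeds $(2dr)^{-1/2}$ for some input with simple eigenvalues (Theorem 3.4).
2. If $dr\ge2$, no such continuous method, of any size, keeps the fake eigenvalues apart from the true ones on every input (Proposition 3.6).
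3. A method with $dr$ eigenvalues needs exactly $r\min(d,\kappa)+1$ continuous branches. If $d\le\kappa$, a method with $dr+e$ eigenvalues needs exactly $\lceil(dr+1)/(e+1)\rceil$ branches (Theorem 4.1).

Counting branches by cohomology goes back to Smale [16], who studied root finding for one polynomial, and our proof of item 3 follows that pattern. Item 1 requires a different argument, since the same method only gives the bound $dr+r\min(d,\kappa)$. We use all degrees of a greatest common divisor at once. The construction is related to Vassiliev's resolutions of discriminants [18] and to the filtration used by Farb and Wolfson [7].

Section 2 defines regularizations and collects the tools. Section 3 proves the bound $2dr$, and Section 4 treats branching. Section 5 compares the bounds with the randomized methods, and Section 6 concludes. A cohomology computation is deferred to the appendix.

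## 2. Preliminaries

Let $\Pi_j$ be the space of complex polynomials of degree at most $j$. We identify $f\in\Pi_j$ with the binary form $y^jf(x/y)$. Divisibility and degrees of divisors always refer to forms, so a nonzero $f\in\Pi_j$ has exactly $j$ roots in $\mathbb C\cup\{\infty\}$. This identifies the projective space $\mathbb P(\Pi_j)$ with the space of unordered $j$-tuples of points on the Riemann sphere. On the sphere we use the chordal distance
$$
\operatorname{dist}(\alpha,\beta)=|\alpha-\beta|\,(1+|\alpha|^2)^{-1/2}(1+|\beta|^2)^{-1/2}.
$$

The $r\times r$ minors of $P\in\mathcal S$ belong to $\Pi_{dr}$. Let $\chi_P$ be their greatest common divisor. By the Smith form, the roots of $\chi_P$ are the finite and infinite eigenvalues of $P$, with their algebraic multiplicities.

**Definition 2.1.** A *regularization of order $D$* on $\mathcal U\subseteq\mathcal S$ is a continuous map $F:\mathcal U\to\Pi_D\setminus\{0\}$ such that $\chi_P$ divides $F(P)$ for all $P\in\mathcal U$.

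Suppose that a method produces a regular $s\times s$ polynomial $\widetilde P$ of formal degree $d'$ that depends continuously on $P$. If $\widetilde P$ has every eigenvalue of $P$ with at least the same algebraic multiplicity, then $\det\widetilde P$ is a regularization of order $sd'$. Thus the order counts all eigenvalues of the regular problem, whether or not a linearization is involved.

To pass from scalar polynomials to matrices we use a companion form of degree $d$, as in [4]. For $p_1,\dots,p_b\in\Pi_{ds}$, write $p_i=\sum_{j=0}^{s-1}\lambda^{jd}p_{ij}$, where $p_{ij}\in\Pi_{d-1}$ for $j<s-1$ and $p_{i,s-1}\in\Pi_d$. Define the $(s-1+b)\times s$ polynomial
$$
C(p_1,\dots,p_b)=
\begin{bmatrix}
\lambda^d&-1&&\\
&\ddots&\ddots&\\
&&\lambda^d&-1\\
p_{10}&\cdots&\cdots&p_{1,s-1}\\
\vdots&&&\vdots\\
p_{b0}&\cdots&\cdots&p_{b,s-1}
\end{bmatrix}.
$$

**Lemma 2.2.** *If the $p_i$ are not all zero, then $C=C(p_1,\dots,p_b)$ has normal rank $s$ and $\chi_C=\gcd(p_1,\dots,p_b)$. For $b=1$ we have $\det C=p_1$.*

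*Proof.* The vector $v=[1,\lambda^d,\dots,\lambda^{(s-1)d}]^T$ satisfies $Cv=[0,\dots,0,p_1,\dots,p_b]^T$. Replacing the first column of $C$ by $Cv$ is a unimodular operation of determinant one. The upper right block of size $s-1$ is triangular with diagonal entries $-1$. Hence $C$ is unimodularly equivalent to $I_{s-1}\oplus[p_1,\dots,p_b]^T$, and $\det C=p_1$ if $b=1$. For the multiplicity at infinity, apply the same argument to the reversal of $C$, with the entries of $v$ in reverse order and the last column in place of the first. $\square$

Transposing if necessary, we assume from now on that $m>r$. Put $\nu:=dr$. For a nonzero pair $p=(p_1,p_2)\in\Pi_\nu^2$, we append zero rows and columns to the $(r+1)\times r$ polynomial $C(p_1,p_2)$. This gives
$$
P_p\in\mathcal S,\qquad \chi_{P_p}=\gcd(p_1,p_2), \tag{2}
$$
and $P_p$ depends continuously on $p$.

We equip $\Pi_D$ with the Bombieri inner product $\langle f,g\rangle=\sum_j\binom Dj^{-1}f_j\overline{g_j}$, which is invariant under unitary changes of $(x,y)$; see [1].

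**Lemma 2.3.** *Let $u\in\Pi_\ell$ have the roots $\lambda_1,\dots,\lambda_\ell$, where $1\le\ell\le D$, and let $0\ne f\in\Pi_D$ be orthogonal to $u\,\Pi_{D-\ell}$. Then any $\ell$ roots $\mu_1,\dots,\mu_\ell$ of $f$, counted with multiplicity, satisfy*
$$
\sum_i\operatorname{dist}(\lambda_i,\mu_i)\ge D^{-1/2}.
$$

*Proof.* For a unit linear form $a$ and $g\in\Pi_{D-1}$ we have $D^{-1/2}\|g\|\le\|ag\|\le\|g\|$. By invariance it suffices to check this for $a=x$, where it follows from $\binom{D-1}{j}/\binom D{j+1}=(j+1)/D$.

Let $a,b$ be unit linear forms whose roots have distance $\delta$. Then $b=\gamma a+\delta a^\perp$ for a scalar $\gamma$ and a unit linear form $a^\perp$. For $g\neq0$ this gives
$$
\sin\angle(bg,ag)\le\delta\,\|a^\perp g\|/\|bg\|\le\delta\sqrt D .
$$
Now replace the linear factor of $f$ with root $\mu_i$ by one with root $\lambda_i$, for $i=1,\dots,\ell$ in turn. We end at an element of $u\,\Pi_{D-\ell}$, which makes a right angle with $f$. The sine of the angle is a metric on $\mathbb P(\Pi_D)$, so $1\le\sqrt D\sum_i\operatorname{dist}(\lambda_i,\mu_i)$. $\square$

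Cohomology has rational coefficients unless stated otherwise, and $H_c^*$ denotes cohomology with compact supports. We use the following standard facts for locally compact semialgebraic spaces; see [12, 15].

* **(T1)** If $A\subseteq X$ is closed, there is an exact sequence
$$\cdots\to H_c^i(X\setminus A)\to H_c^i(X)\to H_c^i(A)\to H_c^{i+1}(X\setminus A)\to\cdots.$$
* **(T2)** Let $E$ be a complex vector bundle of rank $\rho$ over $X$. Its open unit ball bundle has $i$th compactly supported cohomology $H_c^{i-2\rho}(X)$. If $\pi:\mathbb P(E)\to X$ is the projection and $h$ restricts to the hyperplane class on every fiber, then $H_c^*(\mathbb P(E))=\bigoplus_{a<\rho}h^a\pi^*H_c^*(X)$.
* **(T3)** A complex vector bundle of rank $\rho$ with a nowhere vanishing section has top Chern class $c_\rho=0$.
* **(T4)** On a complex projective variety of dimension $j$, the $j$th power of the hyperplane class is nonzero.
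* **(T5)** If $A$ is a closed algebraic subset of complex codimension at least $j$ in a smooth complex variety $X$, then $H^i(X)\to H^i(X\setminus A)$ is injective for $i<2j$.

## 3. Main results

We begin with pairs of scalar polynomials. Until the end of the proof of Theorem 3.3, let $D=2\nu-1$. Let $\mathbb P^D$ be the projective space of the dual space $\Pi_D^*$, and let $\zeta$ be its hyperplane class. For $0\ne\xi\in\Pi_D^*$ and $0\le j\le\nu$, put
$$
K_j(\xi)=\{f\in\Pi_j:\ \xi(fg)=0\text{ for all }g\in\Pi_{D-j}\}.
$$
This is the kernel of a Hankel matrix. The next lemma is a classical result of Sylvester, and we recall its proof.

**Lemma 3.1.** *There is a form $q_\xi$ of degree $\ell$, where $1\le\ell\le\nu$, such that $K_j(\xi)=0$ for $j<\ell$ and $K_j(\xi)=q_\xi\Pi_{j-\ell}$ for $\ell\le j\le\nu$.*

*Proof.* We have $K_0(\xi)=0$. Also $K_\nu(\xi)\ne0$, because it is defined by $\nu$ equations in $\nu+1$ unknowns. Choose $\ell$ minimal with $K_\ell(\xi)\ne0$, and take $0\ne q\in K_\ell(\xi)$. Clearly $q\,\Pi_{j-\ell}\subseteq K_j(\xi)$.

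Conversely, let $0\neq f\in K_j(\xi)$, and let $u=\gcd(q,f)$ have degree $i$. Coprime forms of degrees $a$ and $b$ generate all forms of any degree at least $a+b-1$. Since $D\ge\ell+j-1$, it follows that
$$q\,\Pi_{D-\ell}+f\,\Pi_{D-j}=u\,\Pi_{D-i}.$$
Thus $u\in K_i(\xi)$. Minimality gives $i=\ell$, so $q$ divides $f$. $\square$

The algebraic sets $\Sigma_\ell=\{[\xi]:K_\ell(\xi)\ne0\}$ therefore form a filtration
$$
\emptyset=\Sigma_0\subset\Sigma_1\subset\cdots\subset\Sigma_\nu=\mathbb P^D .
$$
They are the secant varieties of the rational normal curve. Over $\Sigma_\ell^\circ:=\Sigma_\ell\setminus\Sigma_{\ell-1}$, the spaces $K_j(\xi)$ form a vector bundle of rank $j-\ell+1$, for $\ell\le j\le\nu$.

**Lemma 3.2.** *For $1\le\ell\le\nu$ we have $H_c^i(\Sigma_\ell^\circ)=0$ whenever $i<4\ell-4$.*

The cohomology of these secant varieties has been studied by Brogan [2], and we do not claim the lemma as new. The appendix contains a direct proof. The following theorem is the key step.

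**Theorem 3.3.** *Let $\mathbb S$ be the unit sphere of $\Pi_\nu^2$, and let $G:\mathbb S\to\Pi_{2\nu-1}\setminus\{0\}$ be continuous. Then there is a pair $p=(p_1,p_2)\in\mathbb S$ such that $u=\gcd(p_1,p_2)$ has positive degree and $G(p)$ is orthogonal to every multiple of $u$ in $\Pi_{2\nu-1}$.*

*Proof.* Consider the compact semialgebraic sets
$$
\mathcal B=\{(p,[\xi]):\ \|p\|\le1,\ p_1,p_2\in K_\nu(\xi)\},\qquad
\mathcal Z=\{(p,[\xi])\in\mathcal B:\ \|p\|=1\}.
$$
We also write $\zeta$ for the pullbacks of the hyperplane class to these sets.

We first show that $\zeta^D\ne0$ on $\mathcal Z$. Scaling $p$ to zero deforms $\mathcal B$ onto $\{0\}\times\mathbb P^D$, so $\zeta^D\ne0$ on $\mathcal B$.

The part of $\mathcal B\setminus\mathcal Z$ over $\Sigma_\ell^\circ$ is the open unit ball bundle of $K_\nu\oplus K_\nu$, which has complex rank $2(\nu-\ell+1)$. By (T2) and Lemma 3.2, its compactly supported cohomology vanishes in all degrees below
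$$
(4\ell-4)+4(\nu-\ell+1)=4\nu .
$$
This bound does not depend on $\ell$. Applying (T1) along the filtration, we obtain $H_c^i(\mathcal B\setminus\mathcal Z)=0$ for $i<4\nu$. Since $2D=4\nu-2$, one more application of (T1) shows that $H^{2D}(\mathcal B)\to H^{2D}(\mathcal Z)$ is injective. Hence $\zeta^D\ne0$ on $\mathcal Z$.

Now let $\phi_p=\langle\,\cdot\,,G(p)\rangle$, a nonzero element of $\Pi_D^*$ that depends continuously on $p$. Over $\mathcal Z$ we have the line bundle $L$ with fiber $\mathbb C\xi$, and the bundle $Q$ of rank $D$ with fiber $\Pi_D^*/\mathbb C\phi_p$. The latter is a quotient of a trivial bundle by a trivial line bundle, so its Chern classes of positive degree vanish. Consequently
$$
c_D(L^*\otimes Q)=\zeta^D\ne0 .
$$
By (T3), the section of $L^*\otimes Q$ given by the composition $L\to\Pi_D^*\to Q$ vanishes at some point $(p,[\xi])\in\mathcal Z$. At this point $\xi$ is a nonzero multiple of $\phi_p$.

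By Lemma 3.1, $q_\xi$ divides $p_1$ and $p_2$, and hence $u$. The functional $\xi$ annihilates all multiples of $q_\xi$ in $\Pi_D$. Therefore $\phi_p$ annihilates all multiples of $u$. $\square$

For a scalar polynomial $f$, write $f^\star(\lambda)=\overline{f(\overline\lambda)}$.

**Theorem 3.4.** *The smallest order of a regularization on all of $\mathcal S$ is $2dr$. More precisely:*

*(a) If $f_1,f_2,\dots$ are the $r\times r$ minors of $P$, then*
$$
F(P)=\sum_i f_i^\star f_i \tag{3}
$$
*is a regularization of order $2dr$ on $\mathcal S$. It is the determinant of the regular $2r\times2r$ polynomial $C(F(P))$, which has degree $d$ and depends continuously on $P$.*

*(b) Let $D<2dr$, and let $\Lambda$ be any continuous map from $\mathcal S$ to the unordered $D$-tuples of points on the Riemann sphere. Then there is a $P\in\mathcal S$ whose eigenvalues $\lambda_1,\dots,\lambda_\ell$, $\ell\ge1$, are finite and simple, and for which no $\ell$ members $\mu_1,\dots,\mu_\ell$ of $\Lambda(P)$, counted with multiplicity, satisfy*
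$$
\sum_{i=1}^\ell\operatorname{dist}(\lambda_i,\mu_i)\le(2dr)^{-1/2}.
$$

**Remark 3.5.** Part (b) assumes nothing about how $\Lambda(P)$ is computed, and it does not require the method to recognize the true eigenvalues. If $r\ge2$, the polynomials in the proof have $A_d\ne0$, so the result also holds when the degree must be exactly $d$.

*Proof of Theorem 3.4.* (a) The form $\chi_P$ divides every $f_i$, and hence $F(P)$. For real $\lambda$, the value of $F(P)$ is $\sum_i|f_i(\lambda)|^2$, which is not identically zero. Continuity is clear, and the last statement is Lemma 2.2 with $s=2r$.

(b) Appending fixed points to $\Lambda(P)$ only adds possible choices of the $\mu_i$, so we may assume $D=2\nu-1$. By (2), $p\mapsto\Lambda(P_p)$ is a continuous map $\mathbb S\to\mathbb P(\Pi_D)$. The sphere $\mathbb S$ has dimension $4\nu+3$, so $H^2(\mathbb S;\mathbb Z)=0$ and every complex line bundle on it is trivial. The map therefore lifts to a continuous $G:\mathbb S\to\Pi_D\setminus\{0\}$, with $\Lambda(P_p)$ the roots of $G(p)$.

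Take $p$ and $u$ from Theorem 3.3, and let $\ell$ be the degree of $u$. By Lemma 2.3, every matching of the roots of $u$ with $\ell$ members of $\Lambda(P_p)$ has total distance at least
$$(2\nu-1)^{-1/2}>(2\nu)^{-1/2}.$$

Write $p=(uw_1,uw_2)$ with $w_1,w_2$ coprime. Let $u'\in\Pi_\ell$ be close to $u$ and have simple finite roots, and put $p'=(u'w_1,u'w_2)$. By (2), the eigenvalues of $P_{p'}$ are exactly the roots of $u'$. The smallest total distance of a matching depends continuously on the two tuples, so it still exceeds $(2\nu)^{-1/2}$. Thus $P=P_{p'}$ has the required properties.

Finally, the roots of a regularization of order $D<2dr$ would give a map $\Lambda$ that contradicts (b). $\square$

In [11], the fake eigenvalues are generically different from the true ones. A continuous method cannot have this property on all inputs, however large the regular problem is.

**Proposition 3.6.** *Let $dr\ge2$, and let $F$ be a regularization on $\mathcal S$ of any order $D$. Then some $P\in\mathcal S$ has a simple eigenvalue, possibly infinite, that is a multiple root of $F(P)$.*

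*Proof.* By Theorem 3.4, $D\ge4$. For a unit vector $a=(\alpha,\beta)\in\mathbb C^2$, put
$$
q_a=\beta x-\alpha y,\qquad
p(a)=q_a\,(\overline\alpha x+\overline\beta y)^{\nu-1}\,(\alpha^{\nu-2},\beta^{\nu-2})\in\Pi_\nu^2\setminus\{0\},
$$
where $0^0=1$. By (2), $\alpha/\beta$ is a simple eigenvalue of $P_{p(a)}$. Hence $g_a=F(P_{p(a)})/q_a$ lies in $\Pi_{D-1}$, and $\varphi(a)=g_a(\alpha,\beta)$ is a continuous function on the sphere $S^3$.

For $|\theta|=1$ we have $p(\theta a)=p(a)$ and $q_{\theta a}=\theta q_a$. It follows that $\varphi(\theta a)=\theta^{D-2}\varphi(a)$. If $\varphi$ had no zero, it would map the contractible loop $\theta\mapsto\theta a$ to a loop in $\mathbb C\setminus\{0\}$ with winding number $D-2\ne0$. This is impossible. So $\varphi(a)=0$ for some $a$, and then $q_a^2$ divides $F(P_{p(a)})$. $\square$

## 4. Methods with several branches

A deterministic method can escape Theorem 3.4 by distinguishing cases. For $e\ge0$, let $t(e)$ be the smallest $t$ for which $\mathcal S$ is a union of $t$ subsets, each carrying a regularization of order $dr+e$. The subsets are arbitrary. In particular, they may be the sets of inputs that reach the leaves of a decision tree.

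**Theorem 4.1.** *For all $e\ge0$,*
$$
\left\lceil\frac{r\min(d,\kappa)+1}{e+1}\right\rceil\le t(e)\le\min\left\{\left\lceil\frac{dr+1}{e+1}\right\rceil,\ r\kappa+1\right\},
$$
*and the upper bound is achieved with open subsets. In particular:*

*(a) $t(0)=r\min(d,\kappa)+1$.*

*(b) If $d\le\kappa$, then $t(e)=\lceil(dr+1)/(e+1)\rceil$. This covers all pencils and all square quadratic polynomials.*

*Proof.* Let $\omega(\lambda)=\sum_{j=0}^\nu\lambda^j\omega_j$ be the vector of all $r\times r$ minors of $P$. Let
$$\mathcal G=\operatorname{Gr}(r,\mathbb C^m)\times\operatorname{Gr}(r,\mathbb C^n),$$
a smooth projective variety of dimension $r\kappa$. We represent its points by pairs of full rank matrices $Y\in\mathbb C^{m\times r}$ and $X\in\mathbb C^{n\times r}$.

*First upper bound.* Split $\{0,\dots,\nu\}$ into $\lceil(\nu+1)/(e+1)\rceil$ intervals $I_i$ with at most $e+1$ elements each. Let $a_i=\min I_i$, and define
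$$
F_i(P)=\sum_{j\in I_i}\lambda^{j-a_i}\,\omega_j^*\,\omega(\lambda)\in\Pi_{\nu+e}. \tag{4}
$$
This is a combination of the minors with coefficients in $\Pi_e$, so it is divisible by $\chi_P$. Let $j_0$ be the largest index with $\omega_{j_0}\ne0$, and let $j_0\in I_i$. Then the coefficient of $\lambda^{2j_0-a_i}$ in $F_i(P)$ is $\|\omega_{j_0}\|^2\ne0$. Hence the open sets $\{P:F_i(P)\ne0\}$ cover $\mathcal S$.

*Second upper bound.* We use the usual dimension argument for lossless rank condensers; cf. [8]. A generic pair $W\in\mathbb C^{m\times r}$, $Z\in\mathbb C^{n\times r}$ satisfies $\det(W^*Y)\det(X^TZ)\ne0$ at any finitely many given points of $\mathcal G$. We can thus choose pairs $(W_i,Z_i)$ successively so that each lowers the dimension of the common zero set in $\mathcal G$. After $r\kappa+1$ steps this set is empty.

Every $P\in\mathcal S$ has a value $P(\mu)=YX^T$ of rank $r$. So at least one of the polynomials $\det(W_i^*P(\lambda)Z_i)$ is nonzero. By the Cauchy–Binet formula, each of them is divisible by $\chi_P$. Multiplying by a fixed nonzero element of $\Pi_e$ gives order $\nu+e$.

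*Lower bound.* Let $E\to\mathcal G$ be the vector bundle whose fiber consists of the polynomials $P=YR(\lambda)X^T$, where $R$ is $r\times r$ of degree at most $d$. Let $E^\circ$ be the open subset where $R$ is regular. It maps continuously to $\mathcal S$, with $\chi_P=\det R$ up to a scalar.

We claim that $E\setminus E^\circ$ has codimension at least $\nu+1$ (cf. [5] for the geometry of such sets). Let $J(\lambda)$ be the $r\times r$ companion matrix of $z^r-\lambda$, so that $J^r=\lambda I$. For $0\ne f\in\Pi_\nu$, the matrix $f(J(\lambda))$ has degree at most $d$ and determinant $\prod_{z^r=\lambda}f(z)\not\equiv0$. The algebraic cone of singular $R$ therefore meets a linear space of dimension $\nu+1$ only at the origin. This proves the claim.

Let $\mathcal L$ be the line bundle on $\mathcal G$ spanned by the vector of $r\times r$ minors of $YX^T$. Then $c=c_1(\mathcal L^*)$ is the hyperplane class of the Plücker–Segre embedding. By (T4), $c^j\ne0$ on $\mathcal G$, and hence on $E$, for $j\le r\kappa$. By (T5) and the claim,
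$$
c^j\ne0\ \text{ on }E^\circ\qquad\text{for } j\le r\min(d,\kappa). \tag{5}
$$

Suppose that $\mathcal S=\mathcal U_1\cup\dots\cup\mathcal U_t$, with a regularization $F_i$ of order $\nu+e$ on $\mathcal U_i$. Let $E_i\subseteq E^\circ$ be the preimage of $\mathcal U_i$. At a point of $E_i$, every nonzero $v\in\mathcal L$ determines a form $\chi_v\in\Pi_\nu$ by $\omega=\chi_v\,v$. This form is a nonzero multiple of $\det R$, and $\chi_{\theta v}=\chi_v/\theta$. Thus
$$v\mapsto F_i(P)/\chi_v\in\Pi_e$$
defines a nonzero linear map. These maps form a continuous, nowhere vanishing section $g$ of $(\mathcal L^*)^{\oplus(e+1)}$ over $E_i$.

There is also such a section over an open set containing $E_i$. Indeed, fix a Hermitian metric. For each $z\in E_i$, choose a continuous section $g_z$ on an open neighborhood $O_z$ such that $\operatorname{Re}\langle g_z,g\rangle>0$ on $O_z\cap E_i$. A partition of unity combines the $g_z$ into a section that is nonzero on $E_i$, and hence near $E_i$.

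The $t$ resulting open sets cover $E^\circ$. A second partition of unity gives a nowhere vanishing section of $(\mathcal L^*)^{\oplus t(e+1)}$ on $E^\circ$. By (T3), $c^{t(e+1)}=0$ there, and (5) yields $t(e+1)>r\min(d,\kappa)$. $\square$

**Remark 4.2.** The optimum in (a) is always achieved by the projection method with suitable $W$ and $Z$. For $d\ge\kappa$, use the fixed pairs from the proof.

For $d\le\kappa$, fix $dr+1$ distinct points $\mu_i$. At least one $P(\mu_i)$ has rank $r$, and so has a reduced singular value decomposition $W\Delta Z^*$ with $\Delta$ nonsingular. By the Cauchy–Binet formula,
$$
\det\Delta\cdot\det(W^*P(\lambda)Z)=\omega(\mu_i)^*\omega(\lambda).
$$
The right side is a regularization of order $dr$ on the open set where $P(\mu_i)$ has rank $r$.

**Remark 4.3.** For $d=1$, part (b) also holds for real pencils and real regularizations. Formula (4) is real for real input. For the lower bound, fix $X$ and replace $\mathcal G$ by the real projective space of hyperplanes in $\mathbb R^{r+1}$. Replace $c$ by the first Stiefel–Whitney class of $\mathcal L$, whose $r$th power is nonzero. The singular $R$ have real codimension at least $r+1$, so their removal is injective on cohomology with coefficients in $\mathbb Z/2$ in degrees up to $r$. The rest of the proof is unchanged.

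## 5. Comparison to the randomized methods

Let $M$ and $N$ be the sums of the right and left minimal indices of $P$. By the index sum theorem [4], $P$ has $dr-M-N$ eigenvalues. The random projection therefore produces $M+N$ fake eigenvalues. By Theorem 3.4, a regularization on all of $\mathcal S$ produces at least $dr+M+N$, counted with multiplicity, on every input.

Part (b) of that theorem also applies to full rank perturbations as in [14]. Let $m=n<2r$, and consider any perturbation of degree at most $d$ that depends continuously on $P$ and always yields a regular polynomial. The result has $dn<2dr$ eigenvalues. Hence there is an input with simple eigenvalues for which every matching has a chordal error greater than $(dr)^{-1}(2dr)^{-1/2}$ in some eigenvalue. This holds however small the perturbation is.

**Example 5.1.** Let $n=r<m$, and put $P^\star(\lambda)=\sum_i\lambda^iA_i^*$. By the Cauchy–Binet formula, $\det(P^\star P)$ equals (3). Thus for polynomials of full column rank, the "normal equations" $P^\star(\lambda)P(\lambda)x=0$ have the smallest order of any continuous regularization, although they double the degree.

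**Example 5.2.** The table lists the orders for the parameters of four square problems from [11], where $k=n-r$. The last two columns refer to methods that must succeed on all polynomials with these parameters.

| $(n,r,d)$ | Projection, $dr$ | Perturbation, $dn$ | Augmentation, $d(n+k)$ | Continuous optimum | Branches for order $dr$ |
|---|---|---|---|---|---|
| $(9,8,2)$ | 16 | 18 | 20 | 32 | 17 |
| $(8,6,2)$ | 12 | 16 | 20 | 24 | 13 |
| $(3,1,5)$ | 5 | 15 | 25 | 10 | 5 |
| $(3,2,8)$ | 16 | 24 | 32 | 32 | 5 |

## 6. Conclusions

For complex singular PEPs, the random projection of [11] saves exactly a factor of two in order over the best continuous method that never fails. A deterministic method can recover this factor by branching, and it then needs exactly $r\min(d,\kappa)+1$ branches.

These results bound sizes and numbers of branches, not running times. Formulas (3) and (4) serve to prove sharpness. We make no claim about their numerical stability, and the companion form need not preserve partial multiplicities.

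We have not determined $t(e)$ for all $0<e<dr$ when $d>\kappa$, the optimal order for real polynomials of degree $d\ge2$, or the best error bound in Theorem 3.4(b).

## Appendix A. Cohomology of the Hankel strata

We keep $D=2\nu-1$. For a graded vector space concentrated in even degrees, its *Poincaré polynomial* records the dimension in degree $2i$ as the coefficient of $z^i$. Put $[j]=1+z+\cdots+z^{j-1}$. Lemma 3.2 is a consequence of the following statement.

**Lemma A.1.** *For $1\le\ell\le\nu$, the space $H_c^*(\Sigma_\ell^\circ)$ is concentrated in even degrees and has Poincaré polynomial $z^{2\ell-2}(1+z)$. Moreover, $H^*(\Sigma_\ell)=\mathbb Q[\zeta]/(\zeta^{2\ell})$.*

*Proof.* We use induction on $\ell$. For $\ell=1$ the hypothesis is empty, and the argument below applies as well. Consider
$$
T=\{([q],[\xi])\in\mathbb P(\Pi_\ell)\times\mathbb P^D:\ q\in K_\ell(\xi)\},
$$
and let $h$ be the hyperplane class of the first factor. For $q\ne0$, the annihilator of $q\,\Pi_{D-\ell}$ has dimension $\ell$. So $T$ is the projectivization of a vector bundle of rank $\ell$ over $\mathbb P^\ell$, and it is irreducible of dimension $2\ell-1$. By (T2), its cohomology is concentrated in even degrees, with Poincaré polynomial $[\ell][\ell+1]$.

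Let $\pi:T\to\Sigma_\ell$ be the second projection, and put $T_j=\pi^{-1}(\Sigma_j)$. By Lemma 3.1, $T_j\setminus T_{j-1}$ is the projective bundle $\mathbb P(K_\ell)$ over $\Sigma_j^\circ$. Its fibers are linear subspaces of $\mathbb P(\Pi_\ell)$ of dimension $\ell-j$.

For $j<\ell$, (T2) and the induction hypothesis show that $H_c^*(T_j\setminus T_{j-1})$ is concentrated in even degrees, with Poincaré polynomial
$$z^{2j-2}(1+z)[\ell-j+1].$$
It is spanned by classes $h^a\pi^*\eta$ with $\eta\in H_c^*(\Sigma_j^\circ)$. The image of $\eta$ in $H^*(\Sigma_j)$ is a polynomial in $\zeta$. Hence the image of $h^a\pi^*\eta$ in $H^*(T_j)$ is a polynomial in $h$ and $\zeta$.

As no odd degrees occur, (T1) gives, successively for $j=1,\dots,\ell-1$, exact sequences
$$
0\to H_c^*(T_j\setminus T_{j-1})\to H^*(T_j)\to H^*(T_{j-1})\to0 .
$$
They show that $H^*(T_{\ell-1})$ is spanned by monomials in $h$ and $\zeta$. The restriction $H^*(T)\to H^*(T_{\ell-1})$ is therefore surjective, and by (T1) its kernel is $H_c^*(T\setminus T_{\ell-1})$.

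The map $\pi$ is a homeomorphism from $T\setminus T_{\ell-1}$ onto $\Sigma_\ell^\circ$. Consequently $H_c^*(\Sigma_\ell^\circ)$ is concentrated in even degrees, with Poincaré polynomial
$$
[\ell][\ell+1]-\sum_{j=1}^{\ell-1}z^{2j-2}(1+z)[\ell-j+1]=z^{2\ell-2}(1+z).
$$
The equality follows from
$$
\sum_{j=1}^{\ell}z^{2j-2}(1+z)[\ell-j+1]
=\frac{1+z}{1-z}\left(\frac{1-z^{2\ell}}{1-z^2}-z^\ell\,\frac{1-z^\ell}{1-z}\right)
=\frac{(1-z^\ell)(1-z^{\ell+1})}{(1-z)^2}.
$$

In particular, $\Sigma_\ell^\circ$ is nonempty. So $\pi$ is injective on a nonempty open subset of $T$, and $\dim\Sigma_\ell=2\ell-1$. By (T1) for $\Sigma_{\ell-1}\subset\Sigma_\ell$, the cohomology of $\Sigma_\ell$ is concentrated in even degrees, with Poincaré polynomial
$$[2\ell-2]+z^{2\ell-2}(1+z)=[2\ell].$$
By (T4), the classes $1,\zeta,\dots,\zeta^{2\ell-1}$ are nonzero, so they form a basis. $\square$

## References

[1] B. Beauzamy, E. Bombieri, P. Enflo, H. L. Montgomery, Products of polynomials in many variables, J. Number Theory 36 (1990) 219–245.

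[2] D. Brogan, Invariants of the singularities of secant varieties of curves, arXiv:2408.16736.

[3] M. J. Colbrook, Deterministic regularisation of the nonsymmetric eigenproblem, arXiv:2611.28614.

[4] F. De Terán, F. M. Dopico, D. S. Mackey, Spectral equivalence of matrix polynomials and the index sum theorem, Linear Algebra Appl. 459 (2014) 264–333.

[5] A. Dmytryshyn, F. M. Dopico, Generic matrix polynomials with fixed rank and fixed degree, arXiv:1612.04085.

[6] E. N. W. Epperly, D. Kressner, Y. Nakatsukasa, Randomized algorithms in numerical linear algebra for scientific computing, arXiv:2610.38157.

[7] B. Farb, J. Wolfson, Topology and arithmetic of resultants, I, arXiv:1506.02713.

[8] M. A. Forbes, V. Guruswami, Dimension expanders via rank condensers, Proc. APPROX/RANDOM 2015; ECCC Report TR14-162.

[9] M. E. Hochstenbach, C. Mehl, B. Plestenjak, Solving singular generalized eigenvalue problems by a rank-completing perturbation, SIAM J. Matrix Anal. Appl. 40 (2019) 1022–1046.

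[10] M. E. Hochstenbach, C. Mehl, B. Plestenjak, Solving singular generalized eigenvalue problems. Part II: Projection and augmentation, SIAM J. Matrix Anal. Appl. 44 (2023) 1589–1618.

[11] M. E. Hochstenbach, C. Mehl, B. Plestenjak, Numerical methods for eigenvalues of singular polynomial eigenvalue problems, arXiv:2406.16832.

[12] B. Iversen, Cohomology of Sheaves, Springer, 1986.

[13] D. Kressner, B. Plestenjak, Analysis of eigenvalue condition numbers for a class of randomized numerical methods for singular matrix pencils, arXiv:2305.13118.

[14] D. Kressner, I. Šain Glibić, Singular quadratic eigenvalue problems: Linearization and weak condition numbers, arXiv:2204.07424.

[15] J. W. Milnor, J. D. Stasheff, Characteristic Classes, Princeton University Press, 1974.

[16] S. Smale, On the topology of algorithms, I, J. Complexity 3 (1987) 81–89.

[17] P. Van Dooren, The computation of Kronecker's canonical form of a singular pencil, Linear Algebra Appl. 27 (1979) 103–140.

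[18] V. A. Vassiliev, Complements of Discriminants of Smooth Maps: Topology and Applications, American Mathematical Society, 1992.
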